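# The Cost of Order and Negation in Causal Justifications of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Causal Justifications (ECJ) give each atom of a logic program an algebraic term from which its Why-not Provenance (WnP) and its Causal Graph (CG) justifications can be extracted. We prove two lower bounds on the cost of this additional information.

First, we construct positive acyclic programs with $n$ rules and linear total size in which the WnP of an atom is a read-once formula, while every CG term for that atom, written without sharing subterms, has size $2^{\Omega(n/\log^5 n)}$. The exponent is optimal up to the polylogarithmic factor for positive programs in which each rule has its own label. Our programs state every rule three times. If each is stated only twice, size $n^{O(\log n)}$ suffices.

Second, with default negation, an atom with one CG cause and two minimal positive WnP justifications can have $2^{n^2/4-o(n^2)}$ maximal enabled ECJ justifications. The constant $1/4$ is optimal.

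The second result, and the extension of the first to ECJ terms, read one ECJ axiom with a side condition, without which the extraction of causal graphs is not well defined.

## 1 Introduction

A true atom of a logic program has derivations, and several semantics make them part of the atom's value. *Why-not Provenance* (WnP; Damásio et al. 2013) uses a Boolean formula over rule labels, which tells us which sets of rules yield the atom. *Causal Graphs* (CG; Cabalar et al. 2014a) add a non-commutative operator '$\cdot$' that records the order in which rules are applied. Cabalar and Fandinno (2017), henceforth CF, combine both in *Extended Causal Justifications* (ECJ), where a negation '$\sim$' marks enablers and inhibitors. Their main results are two projections. Flattening an ECJ term gives the non-hypothetical provenance (CF, Theorem 9), and erasing the enablers of an enabled justification gives a CG justification (CF, Theorem 6).

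Neither projection makes a term longer. It is natural to ask whether they can be reversed at a moderate cost. Does a short provenance formula guarantee a short causal term? Does a small number of CG causes and WnP justifications guarantee a small number of ECJ justifications?

An atom may have exponentially many causes (Cabalar et al. 2014b), but this does not answer the first question, since a nested term can describe exponentially many graphs. Consider a permit $g$ that requires a survey $p$ and two reports $q$ and $r$ based on it:

$$p \qquad\qquad q\leftarrow p\qquad\qquad r\leftarrow p\qquad\qquad g\leftarrow p,q,r \tag{1}$$

Any of three officers may sign each document, so we state the rule for $p$ three times, with labels $p^0,p^1,p^2$, and do the same for the other rules. Write $\hat p=p^0+p^1+p^2$, and so on. The non-hypothetical provenance of $g$ is just $\hat p*\hat q*\hat r*\hat g$. Its causal value is $(\hat p\cdot\hat q*\hat p\cdot\hat r)\cdot\hat g$. We cannot factor this as $\hat p\cdot(\hat q*\hat r)\cdot \hat g$, because the two reports may rely on different signatures of the survey. Such repetitions accumulate in larger programs, although the algebra might offer some other way of avoiding them.

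In this work we answer both questions in the negative.

* There are programs of exactly the above kind, with $n$ rules and read-once provenance, that need causal terms of size $2^{\Omega(n/\log^5 n)}$ (Theorem 1). Size $n^22^{n+1}$ suffices for every positive program in which each rule has its own label. With two officers instead of three, size $n^{O(\log n)}$ suffices (Theorem 2).
* With negation, an atom with one CG cause and two minimal positive WnP justifications can have $2^{n^2/4-o(n^2)}$ maximal enabled justifications. Up to the $o(n^2)$ term, this is the number of all sum-free values over $n$ labels (Theorem 3).

The size bounds concern terms, that is, trees without shared subterms. Statements about ECJ use the side condition explained in Section 2. Proposition 1 gives a further lower bound that holds with or without it.

The rest of the paper is organised as follows. Section 2 fixes the definitions. Sections 3 and 4 study the costs of order and of negation, and Section 5 discusses related work. All proofs are in Appendix A.

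## 2 Causal terms and their size

Programs are finite and ground, and their bodies consist of atoms and negated atoms. The set $Lb$ of labels is finite, and logarithms are binary. A program is *fully labelled* if every rule has a label of its own. We then identify rules with their labels. It is *acyclic* if the atoms can be ordered so that every body atom precedes the head of its rule.

**Definition 1 (CG values).** A *causal graph* is a transitive relation $G\subseteq Lb\times Lb$ that is reflexive on its set of vertices $V(G)$. A *CG value* is a set of causal graphs closed under taking supergraphs, and its *causes* are its $\subseteq$-minimal members. A label $l$ denotes $\{H : l\in V(H)\}$. The symbols $0,1,+,*,\le$ denote the empty set, the set of all causal graphs, union, intersection and inclusion. Finally, $H\in U\cdot U'$ iff

$$G\cup G'\cup (V(G)\times V(G'))\subseteq H\quad\text{for some } G\in U,\ G'\in U'. \qquad\Box$$

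In particular, $H\in l\cdot l'$ iff $(l,l')\in H$. We write $\downarrow G$ for the value whose only cause is $G$.

**Definition 2 (Size).** A *CG term* is a finite expression built from labels, $0$ and $1$ with the binary operators $+$, $*$ and $\cdot$. An *ECJ term* may also use $\sim$. The *size* of a term is its number of leaves. $\Box$

For a positive program $P$, the least CG model $I_P$ is the least fixpoint of the operator $T_P(I)(A)=\sum (I(B_1)*\dots*I(B_m))\cdot r$, where the sum ranges over the rules $r:A\leftarrow B_1,\dots,B_m$. The next lemma is a fixpoint form of the correspondence between causes and proofs in (Cabalar et al. 2014a).

**Lemma 1.** *Let $P$ be positive and fully labelled, and let $H$ be a causal graph. Define the rules* supported *in $H$ inductively: $r$ is supported if $r\in V(H)$ and each of its body atoms is the head of a supported rule $r'$ with $(r',r)\in H$. Then $H\in I_P(A)$ iff some rule with head $A$ is supported in $H$.* $\Box$

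ECJ values are classes of terms under the axioms of (CF, Definition 2). These include distributivity, absorption ($u\cdot t\cdot w\le t$), $t*{\sim}t=0$ and ${\sim}t+{\sim}{\sim}t=1$. They allow every term to be put in negation normal form (NNF), where $\sim$ occurs only in subterms ${\sim}l$ and ${\sim}{\sim}l$ with $l$ a label. For an acyclic program, the causal well-founded model $\mathbb W_P$ is determined by

$$\mathbb W_P(A)=\sum\Big(\prod_i\mathbb W_P(B_i)*\prod_j{\sim}\mathbb W_P(C_j)\Big)\cdot r, \tag{2}$$

summing over the rules $r:A\leftarrow B_1,\dots,\mathit{not}\ C_1,\dots$, with $r=1$ for unlabelled rules.

One axiom needs care. CF postulate $c\cdot d\cdot e=(c\cdot d)*(d\cdot e)$ for sum-free terms with $d\neq1$. If $d$ may be ${\sim}l$ or ${\sim}{\sim}l$, then '$\cdot$' becomes equal to '$*$' (Appendix A.1), and their projection $\lambda^c$ onto CG values is not well defined. *We therefore apply this axiom only when $d$ contains a label outside the scope of negation.* All other axioms are unchanged.

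For $S\subseteq Lb$, let $\sigma_S$ map ECJ terms to CG values as follows. It sends a label $l$ to $l$ if $l\in S$ and to $0$ otherwise. It commutes with $+$, $*$ and $\cdot$. It sends ${\sim}t$ to $1$ if $\sigma_S(t)=0$, and to $0$ otherwise. Thus $\sigma_{Lb}$ is $\lambda^c$. Let $P_S$ consist of the rules of $P$ with labels in $S$. We use the following auxiliary fact to calculate with ECJ values.

**Lemma 2.** *(i) $t\le u$ in ECJ iff $\sigma_S(t)\le\sigma_S(u)$ for all $S\subseteq Lb$.*

*(ii) If $P$ is acyclic and fully labelled, then $\sigma_S(\mathbb W_P(A))$ is the value of $A$ in the least CG model of the reduct of $P_S$ with respect to its unique stable model.* $\Box$

The provenance $\mathit{Why}_P(A)$ of an acyclic program satisfies the Boolean version of (2), with $\cdot$ read as conjunction and one additional disjunct $h_A$. Here $h_A$ is the literal $\neg\mathit{not}(A)$, which stands for adding the fact $A$, or is false if $A$ is already a fact. Setting every $h_A$ to false gives the *non-hypothetical* provenance. For a fully labelled program, this is true on a set $S$ of labels iff $A$ holds in $P_S$.

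## 3 The cost of order

We first generalise program (1).

**Definition 3 (Skeleton).** A *skeleton* is a positive acyclic program with exactly one rule per atom and a distinguished atom $g$. The body for $g$ consists of all the other atoms, and every other body has at most two atoms. The *$k$-fold copy* of a skeleton states the rule for each atom $p$ exactly $k$ times, with labels $p^0,\dots,p^{k-1}$. $\Box$

The 3-fold copy $P$ of a skeleton with $N$ atoms has $3N$ rules and total size $O(N)$. Its provenance is always read-once, meaning that no variable occurs twice:

$$\mathit{Why}_P(g)=h_g\vee\Big((g^0\vee g^1\vee g^2)\wedge\bigwedge_{p\ne g}(h_p\vee p^0\vee p^1\vee p^2)\Big). \tag{3}$$

Indeed, by acyclicity, all atoms other than $g$ hold iff each of them has a rule or has been added as a fact.

The minimal conjunctions implying the non-hypothetical part of (3) choose one label $p^{\xi(p)}$ for each atom $p$. Each choice $\xi$ determines a causal graph $G_\xi$ on the chosen labels, generated by the edges $(q^{\xi(q)},p^{\xi(p)})$ with $q$ in the body for $p$. By Lemma 1, these $3^N$ graphs are causes of $g$. We call them its *plain causes*. In our example they are the causes in which both reports rely on the same signature.

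**Theorem 1.** *There is $\varepsilon>0$ such that, for every sufficiently large $N$, some skeleton with $N$ atoms has a 3-fold copy $P$ with the following properties.*

1. *Every CG term denoting $I_P(g)$, and every ECJ term denoting $\mathbb W_P(g)$, has size at least $2^{\varepsilon N/\log^5N}$.*
2. *Every CG term $t\le I_P(g)$ that contains a fraction $\delta>0$ of the plain causes has size at least $\delta\,2^{\varepsilon N/\log^5N}$.* $\Box$

Hence the flattening in (CF, Theorem 9) can shrink the shortest description of a value from nearly exponential to linear size. By part 2, giving up completeness helps little. A sound term of polynomial size contains only a fraction $2^{-\Omega(N/\log^5N)}$ of the plain causes, although (3) describes the labels of all of them.

The proof has two obstacles to overcome. The first is that flattening, the usual way of transferring Boolean lower bounds, yields nothing here. The second is that a causal term is more than a monotone formula over edges. Let $\theta_k(X)$ be a monotone formula of polynomial size saying that at least $k$ labels of $X$ are present (Valiant 1984). For disjoint $X$ and $Y$, the term $\theta_k(X)\cdot\theta_k(Y)$ contains $H$ iff $H$ has a complete $k\times k$ bipartite subgraph from $X$ to $Y$. So a single application can express an NP-complete property.

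We deal with both obstacles by placing the labels on a two-dimensional grid. On graphs induced by the grid order, a witness for an application is a single grid point, which takes few bits to communicate. At the same time, two dimensions and three labels per atom are enough to simulate any monotone circuit. The gate types are encoded entirely in the positions of the labels, and do not appear in the program.

The next result shows that neither the exponent nor the number of copies leaves much room for improvement.

**Theorem 2.** *(i) In a positive, fully labelled program with $n\geq1$ rules, recursive or not, the value of every atom has a CG term of size at most $n^22^{n+1}$.*

*(ii) For every skeleton with $N\ge2$ atoms, the value of $g$ has a CG term of size $O(N)$ in the 1-fold copy, and of size $N^{O(\log N)}$ in the 2-fold copy.* $\Box$

## 4 The cost of negation

Following CF, a *justification* of $A$ is a sum-free NNF term $E\le\mathbb W_P(A)$. It is *enabled* if no label occurs in it under exactly one negation. We count justifications up to equivalence. The maximal enabled ones are of particular interest, since CF use them to define contributory causes.

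On the WnP side, call a set $T$ of labels a *positive justification* of $A$ if its conjunction implies the non-hypothetical provenance. Equivalently, $A$ holds in $P_S$ for every $S\supseteq T$.

Weak excluded middle gives

$$t*u\ \le\ t*{\sim}{\sim}c+u*{\sim}c .$$

CF use the case $t=u$ to show that a railway switch is irrelevant to the arrival of a train. When $t\neq u$, the product $t*u$ is a justification that carries one derivation for each state of $c$. With many switches, a justification may have to carry exponentially many derivations at once, and there are very many minimal ways of doing so.

**Theorem 3.** *For every sufficiently large $n$ there are an acyclic, fully labelled program with $n$ rules and an atom $A$ such that*

1. *$A$ has exactly one cause in the unique CG stable model;*
2. *$A$ has exactly two minimal positive WnP justifications; and*
3. *$A$ has at least $2^{n^2/4-O(n^{5/3}\log n)}$ maximal enabled ECJ justifications.*

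*Conversely, there are at most $2^{n^2/4+O(n\log n)}$ inequivalent sum-free NNF terms over $n$ labels.* $\Box$

Thus (CF, Theorem 6) cannot be strengthened to send maximal enabled justifications to CG causes. In our program, all the justifications counted in part 3 project to graphs that strictly contain the single cause.

Negation can also make terms long when both projections are trivial. This is a simpler consequence of the known bounds for monotone formulas. It uses unlabelled rules, and it does not depend on our side condition.

**Proposition 1.** *For every sufficiently large $n$ there are an acyclic program with at most $n$ rules, whose labelled rules have distinct labels, and an atom $A$ with the following properties. Both $\mathit{Why}_P(A)$ and the CG value of $A$ equal $1$. Every ECJ term for $\mathbb W_P(A)$ has size $2^{\Omega(n/\log^4n)}$, with or without the side condition.* $\Box$

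## 5 Conclusions and other related work

We have shown that recording the order of rule applications can turn a read-once provenance formula into a causal term of nearly exponential size. For the programs of Theorem 1, equation (2) is itself a linear-size description with shared subterms. Sharing is therefore essential in any implementation that prints complete causal values. We have also shown that negation can make the maximal justifications about as numerous as the partial orders on the rules, even when there is a single cause.

The closest size bounds concern Datalog provenance. Deutch et al. (2014) construct polynomial-size circuits for absorptive semirings. Fan et al. (2025) prove $n^{\Omega(\log n)}$ formula lower bounds for several classes of programs, building on Karchmer and Wigderson (1990). For monotone Boolean formulas, Raz and McKenzie (1999) separated formulas from circuits exponentially, and de Rezende et al. (2020) reached $2^{n/\mathrm{polylog}\,n}$. By flattening, these results give long causal terms for programs whose monotone Boolean provenance is already long. They do not separate causal terms from provenance. We use the lifting theorem of de Rezende et al. as a black box. The new ingredients of Theorem 1 are the treatment of application (Lemmas A.1 and A.2) and the encoding of a circuit in the order alone (Lemma A.3).

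As for the number of explanations, the closest work is the exponential example of Cabalar et al. (2014b); see also the survey by Fandinno and Schulz (2019). Thapa and Staab (2026a; 2026b) give exponential families of minimal supports and of prime implicants for Datalog. Those explanations are sets of literals, so there are at most $3^n$ of them over $n$ facts. The exponent in Theorem 3 is quadratic, and its construction borrows the two-level orders familiar from the enumeration of posets (Kleitman and Rothschild 1975).

Two questions remain open. We do not know the exact polylogarithmic factor in Theorem 1, nor whether 2-fold copies always have terms of polynomial size.

## Appendix A. Proofs of Theorems and Auxiliary Results

### A.1 Proofs for Section 2

**Proof of Lemma 1.** For $r\in V(H)$, let $H_r$ be the subgraph induced by $\{l:(l,r)\in H\}$. By Definition 1, $H\in U\cdot r$ iff $r\in V(H)$ and $H_r\in U$.

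Let $X_i(H)$ be the set of rules found to be supported within $i$ rounds, with $X_0(H)=\emptyset$. By transitivity, $V(H_r)$ is closed under predecessors in $H$. Hence $X_i(H_r)=X_i(H)\cap V(H_r)$.

We show by induction on $i$, for all $H$ and $A$, that $H\in T_P{\uparrow}^i(\mathbf 0)(A)$ iff $X_i(H)$ contains a rule for $A$. This is clear for $i=0$. Next, $H\in T_P{\uparrow}^{i+1}(\mathbf 0)(A)$ iff some rule $r\in V(H)$ for $A$ satisfies $H_r\in T_P{\uparrow}^i(\mathbf 0)(B)$ for every body atom $B$. By induction, the latter says that each such $B$ has a rule in $X_i(H)\cap V(H_r)$, that is, $r\in X_{i+1}(H)$. $\Box$

**Why a side condition is needed.** Let $\{f,\bar f\}=\{{\sim}l,{\sim}{\sim}l\}$, and let $c,e$ be sum-free. Absorption gives $f\cdot e\le f$ and $\bar f\cdot e\le\bar f$, so

$$f*e=f*(f\cdot e+\bar f\cdot e)=f\cdot e.$$

Likewise $c*f=c\cdot f$. The unrestricted axiom then gives $c\cdot f\cdot e=c*f*e$. Summing over both choices of $f$ gives $c\cdot e=c*e$, and distributivity extends this to all terms.

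**Proof of Lemma 2.** We first check that $\sigma_S$ respects the axioms. The lattice axioms and the axioms for '$\cdot$' hold for CG values (Cabalar et al. 2014a), subject to their side conditions. These conditions are preserved:

* $\sigma_S$ sends $l$, ${\sim}l$ and ${\sim}{\sim}l$ to a label, $0$ or $1$;
* it sends a sum-free term to $0$ or to a value $\downarrow G$;
* this value differs from $1$ if the term has an unnegated label.

The axioms for $\sim$ are respected because a sum of two CG values is $0$ iff both are $0$, while a product or application is $0$ iff one of them is. This proves the forward direction of (i). Part (ii) follows by applying $\sigma_S$ to (2), by induction along the order of the atoms.

For the other direction of (i), put $e_S=\prod_{l\in S}{\sim}{\sim}l*\prod_{l\notin S}{\sim}l$. These terms sum to $1$, and their pairwise products are $0$. Fix $e=e_S$, and let $\bar e$ be the sum of the others. Expand $t\cdot u$ using $t=e*t+\bar e*t$ and $u=e*u+\bar e*u$. Three of the four addends lie below $\bar e$ by absorption, so

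$$e*(t\cdot u)=e*\big((e*t)\cdot(e*u)\big).$$

Thus the relation $t\approx t'$, defined by $e*t=e*t'$, is compatible with $+$, $*$ and $\cdot$. For $l\in S$ we have ${\sim}l\approx0$ and ${\sim}{\sim}l\approx1$. For $l\notin S$ we have $l\approx{\sim}{\sim}l\approx0$ and ${\sim}l\approx1$.

Making these replacements in an NNF of $t$ gives a CG term $t^S\approx t$ that denotes $\sigma_S(t)$. Therefore $t=\sum_Se_S*t^S$. Every inequality between CG terms that holds for CG values follows from the negation-free instances of the axioms (CF, Theorem 4), all of which we have kept. So $\sigma_S(t)\le\sigma_S(u)$ for all $S$ implies $t\le u$. $\Box$

### A.2 Proof of Theorem 1

Fix a map $\pi:Lb\to\{0,\dots,M\}^2$, and order the grid coordinatewise. For $T\subseteq Lb$, define the causal graph

$$H_T=\{(l,l')\in T\times T:\pi(l)\le\pi(l')\}.$$

A *box* is a grid interval $J=[x,y]$. Let $H_T[J]$ be the subgraph of $H_T$ induced by the labels placed in $J$.

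**Lemma A.1.** *$H_T[x,y]\in U\cdot U'$ iff there is $z\in[x,y]$ with $H_T[x,z]\in U$ and $H_T[z,y]\in U'$.*

*Proof.* Given $z$, the graphs $H_T[x,z]$ and $H_T[z,y]$ are witnesses for Definition 1. Conversely, let $G\in U$ and $G'\in U'$ be witnesses. Let $z$ be the coordinatewise maximum of $x$ and the points $\pi(l)$ with $l\in V(G)$. Then $z\in[x,y]$. For $l'\in V(G')$, the point $\pi(l')$ lies above $x$ and above all these points, hence above $z$. So $G\subseteq H_T[x,z]$ and $G'\subseteq H_T[z,y]$. The claim follows since values are closed under supergraphs. $\Box$

**Lemma A.2.** *Let $t$ be a CG term of size $s$. Suppose Alice knows a set $T$ with $H_T\in t$, and Bob knows a set $T'$ with $H_{T'}\notin t$. They can find a label in $T\setminus T'$ by deterministically exchanging $O(\log(s+1)\log(M+2))$ bits.*

*Proof.* Write $t_v$ for the subterm at node $v$. Alice privately marks some nodes with boxes, so that $H_T[J]\in t_v$ whenever $v$ is marked with $J$. She marks the root with the whole grid, and proceeds downwards from each marked node.

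* At a product, she passes the box to both children.
* At a sum, she passes it to one child whose value contains $H_T[J]$.
* At an application, she passes to the children the two boxes given by Lemma A.1.

Call $v$ *disputed* if it is marked with some $J$ and $H_{T'}[J]\notin t_v$. The root is disputed. Every disputed inner node has a disputed child; for an application, this is Lemma A.1 applied to $T'$. A disputed leaf cannot be a constant, so it is a label in $T\setminus T'$. The players can test any node with $O(\log(M+2))$ bits: Alice sends its box or says that it is unmarked, and Bob replies whether it is disputed.

They find a disputed leaf by the usual balancing argument (Spira 1971). They maintain a disputed node $\rho$, initially the root, and discard the subtrees of tested nodes that are not disputed. Call a leaf *live* if it lies below $\rho$ and has not been discarded. Following disputed children from $\rho$ never enters a discarded subtree, so some live leaf is disputed.

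Suppose there are $\lambda\ge2$ live leaves. Starting at $\rho$, move to a child with the most live leaves until at most $2\lambda/3$ remain below. The node $v$ reached has more than $\lambda/3$ live leaves below it. The players test $v$. If it is disputed, it becomes $\rho$; otherwise its subtree is discarded. In both cases at most $2\lambda/3$ live leaves remain. After $O(\log(s+1))$ tests only one is left, and it is disputed. $\Box$

We now encode circuits. Let $C$ be a monotone circuit with binary AND and OR gates and no constants. Number its nodes, including the inputs, $1,\dots,m$ in topological order, with output $m$. Its skeleton has an atom for each node, an atom for each wire, and the atom $g$. The rules are:

* a fact $u$ for each input $u$;
* $e\leftarrow u$ for each wire $e$ leaving node $u$;
* $v\leftarrow e_1,e_2$ for each gate $v$ with incoming wires $e_1,e_2$, *whatever the type of the gate*;
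* the rule for $g$, whose body consists of all the other atoms.

There are at most $3m+1$ atoms. Let $P$ be the 3-fold copy. Put $b_v=(2v,2v)$ and $M=2m+2$, and place the labels as follows.

| atom $p$ | $\pi(p^0)$ | $\pi(p^1)$ | $\pi(p^2)$ |
|---|---|---|---|
| input or AND gate $v$ | $b_v+(2,2)$ | $b_v$ | $b_v$ |
| OR gate $v$ | $b_v+(2,2)$ | $b_v+(1,0)$ | $b_v+(0,1)$ |
| first wire $e_1$ into $v$, from $u$ | $b_v+(1,0)$ | $b_u+(1,1)$ | $b_u+(1,1)$ |
| second wire $e_2$ into $v$, from $u$ | $b_v+(0,1)$ | $b_u+(1,1)$ | $b_u+(1,1)$ |
| $g$ | $b_m+(1,1)$ | $b_m+(1,1)$ | $b_m+(1,1)$ |

For an assignment $\alpha$ to the inputs, let $T(\alpha)$ contain all labels except $u^1$ and $u^2$ for the inputs $u$ with $\alpha_u=0$.

**Lemma A.3.** *If $C(\alpha)=1$, then $H_{T(\alpha)}$ contains a plain cause of $g$ as a subgraph. If $C(\alpha)=0$, then $H_{T(\alpha)}\notin I_P(g)$.*

*Proof.* Call nodes and wires true or false according to their values under $\alpha$.

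Suppose $C(\alpha)=1$. Put $\xi(p)=0$ for every false node or wire $p$. For a true OR gate $v$, choose $\xi(v)=i\in\{1,2\}$ such that its incoming wire $e_{3-i}$ is true. Put $\xi(p)=1$ for all remaining atoms. The chosen labels belong to $T(\alpha)$. We check that $\pi$ is nondecreasing along each generating edge of $G_\xi$. Let $e$ be a wire from $u$ to $v$, so that $b_u+(2,2)\le b_v$.

* *From $u$ to $e$.* If both are true, then $\pi(u^{\xi(u)})\le b_u+(1,1)=\pi(e^1)$. If both are false, then $\pi(u^0)\le b_v\le\pi(e^0)$.
* *From $e$ to $v$.* If $e$ is true, then $\pi(e^1)\le b_v\le\pi(v^{\xi(v)})$. If both are false, then $\pi(e^0)\le\pi(v^0)$. If $e$ is false and $v$ is true, then $v$ is an OR gate and $e=e_i$ for $i=\xi(v)$. In that case $\pi(e^0)=\pi(v^i)$.
* *Into $g$.* The only label not placed below $b_m+(1,1)$ is $m^0$. It is not chosen, because $m$ is true.

Hence $G_\xi\subseteq H_{T(\alpha)}$.

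Now suppose $C(\alpha)=0$. We show by induction that, for a false node or wire $p$, neither $p^1$ nor $p^2$ is supported in $H_{T(\alpha)}$. Let $i\in\{1,2\}$.

* For a false input, $p^i$ is not a vertex.
* For a false wire $e$ leaving $u$, the only rule for $u$ that may be supported is $u^0$, and $\pi(u^0)\not\le\pi(e^i)$.
* A false AND gate $v$ has a false incoming wire $e$. Only $e^0$ may be supported, and $\pi(e^0)\not\le b_v=\pi(v^i)$.
* A false OR gate $v$ has both incoming wires false, and $\pi(e_{3-i}^0)\not\le\pi(v^i)$.

So $m^0$ is the only rule for $m$ that may be supported. Since $\pi(m^0)\not\le b_m+(1,1)$, no rule for $g$ is supported. Lemma 1 completes the proof. $\Box$

In the monotone Karchmer–Wigderson game of $C$, Alice knows $\alpha$ with $C(\alpha)=1$, and Bob knows $\beta$ with $C(\beta)=0$. They must find an input $u$ with $\alpha_u=1$ and $\beta_u=0$. Let $\mathrm{KW}(C)$ be the deterministic communication complexity of this game. The next lemma is essentially known, and its circuit is the generation function of Raz and McKenzie (1999). We derive it because we need a nearly linear bound on the number of nodes.

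**Lemma A.4.** *For every sufficiently large $\nu$ there is a monotone circuit $C$ with $O(\nu\log^3\nu)$ nodes and $\mathrm{KW}(C)=\Omega(\nu/\log\nu)$.*

*Proof.* The *pebbling formula* of a directed acyclic graph $D$ with a unique sink $\tau$ has a variable for each vertex. Its clauses say that each vertex is true if all its predecessors are, and that $\tau$ is false. We use three published results.

1. For all large $\nu$, some such $D$ with at most $\nu$ vertices and in-degree at most two has pebbling price $\Omega(\nu/\log\nu)$ (Paul et al. 1977).
2. Over any field, the Nullstellensatz degree of the pebbling formula equals the reversible pebbling price of $D$ (de Rezende et al. 2020, Lemma 1.4). The latter is at least the ordinary pebbling price.
3. Let $F$ be an unsatisfiable $w$-CNF with $\nu'$ variables and Nullstellensatz degree $\Delta$. Let $\phi$ be a Boolean two-party function whose matrix has rank at least $12\mathrm{e}\nu'w/\Delta$. If each variable $v$ receives the value $\phi(a_v,b_v)$, where Alice knows $a$ and Bob knows $b$, then finding a falsified clause requires at least $\Delta$ bits of deterministic communication (ibid., Theorem 3.1).

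The pebbling formula of the graph in (1) is a 3-CNF with $\Delta=\Omega(\nu/\log\nu)$. We may therefore take $\phi$ to be equality on $[k]$, which has rank $k$, for some $k=O(\log\nu)$.

For a vertex $v$ with predecessors $u_1,\dots,u_d$, introduce inputs $y_{v,i,j}$ for $i\in[k]$ and $j\in[k]^d$, and compute

$$\gamma_{v,i}=\bigvee_{j\in[k]^d}\big(y_{v,i,j}\wedge\gamma_{u_1,j_1}\wedge\dots\wedge\gamma_{u_d,j_d}\big).$$

With $k$ further inputs $y_i$, the output is $\bigvee_i(y_i\wedge\gamma_{\tau,i})$. This circuit has $O(\nu k^3)$ nodes.

Given $a$, Alice sets to $1$ exactly $y_{a_\tau}$ and the inputs $y_{v,a_v,(a_{u_1},\dots,a_{u_d})}$. By induction every $\gamma_{v,a_v}$ is $1$, so the output is $1$.

Given $b$, Bob sets to $0$ exactly $y_{b_\tau}$ and the inputs $y_{v,i,(b_{u_1},\dots,b_{u_d})}$ with $i\ne b_v$. By induction $\gamma_{v,i}=0$ whenever $i\neq b_v$, so the output is $0$.

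An input that is $1$ for Alice and $0$ for Bob either shows that $a_\tau=b_\tau$, or gives a vertex $v$ with $a_v\ne b_v$ at all of whose predecessors $a$ and $b$ agree. Both cases identify a falsified clause. Hence $\mathrm{KW}(C)\ge\Delta$. $\Box$

**Proof of Theorem 1.** Given $N$, apply Lemma A.4 with $\nu=\Theta(N/\log^3N)$, chosen so that the skeleton of $C$ has at most $N$ atoms. Add unused inputs at the start of the numbering until it has exactly $N$. Then $\mathrm{KW}(C)=\Omega(N/\log^4N)$ and $M=O(N)$.

First let $t\le I_P(g)$ be a CG term of size $s$ that contains every plain cause. By Lemma A.3, $H_{T(\alpha)}\in t$ iff $C(\alpha)=1$. A label in $T(\alpha)\setminus T(\beta)$ identifies an input $u$ with $\alpha_u=1$ and $\beta_u=0$. Lemma A.2 therefore gives $\mathrm{KW}(C)=O(\log(s+1)\log N)$, and so

$$s\ge2^{\Omega(N/\log^5N)}. \tag{4}$$

This proves part 1 for CG terms. Given an ECJ term for $\mathbb W_P(g)$, replace each outermost negated subterm by its value under $\sigma_{Lb}$, which is $0$ or $1$. By Lemma 2, the result is a CG term for $I_P(g)$, and it is no larger. This completes part 1.

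For part 2, let $\mathbb Z_3^N$ act on the labels by shifting the superscripts of each atom independently. This action preserves $P$, hence also $I_P(g)$, and it is transitive on the plain causes. Let $t'$ be the sum of $\lceil2N/\delta\rceil$ independent, uniformly random shifts of $t$. Then $t'\le I_P(g)$. A fixed plain cause is missing from $t'$ with probability at most

$$(1-\delta)^{2N/\delta}\le \mathrm e^{-2N}<3^{-N}.$$

So for some choice of shifts, $t'$ contains all $3^N$ plain causes. Its size is at most $3N/\delta$ times that of $t$. Apply (4) to $t'$, and absorb the factor $3N$ into the constant $\varepsilon$. $\Box$

### A.3 Proof of Theorem 2

(i) For a set $X$ of rules, put

$$t_X=\sum_{r\notin X}\Big(r*\prod_{B\in \mathit{body}(r)}\ \sum_{r'\in X,\ \mathit{head}(r')=B}r'\cdot r\Big).$$

A graph $H$ belongs to $t_X$ iff $X$ is not closed under the inductive clause of Lemma 1. The supported rules form the least closed set. Hence some rule for $A$ is supported iff no set $X$ without rules for $A$ is closed. It follows that $I_P(A)$ is the product of the $t_X$ over these sets $X$.

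After deleting addends that contain an empty sum, each addend of $t_X$ has at most $1+2|X|\le2n$ leaves. There are at most $n$ addends in each $t_X$ and at most $2^n$ sets $X$, which gives the bound.

(ii) In any copy of a skeleton, $H\in I_P(g)$ iff every atom has a supported rule. For the 1-fold copy, this means that $H$ contains $(q^0,p^0)$ whenever $q$ is in the body for $p$. The product of these $O(N)$ terms $q^0\cdot p^0$ therefore denotes $I_P(g)$.

For the 2-fold copy, fix $H$. Call a rule $r$ *dead* if $r\notin V(H)$, or if some body atom $q$ of $r$ has neither $(q^0,r)$ nor $(q^1,r)$ in $H$. Draw an *arc* from $r$ to $q^i$ if $q$ is a body atom of $r$ and $(q^{1-i},r)\notin H$. We claim that $H\notin I_P(g)$ iff both rules for some atom reach a dead rule by zero or more arcs.

A dead rule is unsupported, and so is any rule with an arc to an unsupported rule. This proves one direction.

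Conversely, let $p$ be the first atom, in the acyclic order, with no supported rule. Let $r$ be an unsupported rule for $p$ or for an earlier atom, and suppose that $r$ is not dead. Then some body atom $q$ of $r$ has no supported rule with an edge to $r$ in $H$. As $q$ precedes $p$, it has a supported rule, say $q^{1-i}$. Thus $(q^{1-i},r)\notin H$, and there is an arc from $r$ to $q^i$. Since $r$ is not dead, $(q^i,r)\in H$, so $q^i$ is unsupported. By induction along the order, $r$ reaches a dead rule. In particular, both rules for $p$ do.

Being dead and being an arc are given by monotone formulas of size $O(N)$ in the statements $(l,l')\notin H$. Reachability among $2N$ vertices has monotone formulas of size $N^{O(\log N)}$, by repeated squaring (Savitch 1970). By the claim and De Morgan's laws, $H\in I_P(g)$ is expressed by a monotone formula of size $N^{O(\log N)}$ in the statements $(l,l')\in H$. Replace each such statement by $l\cdot l'$, conjunction by $*$, and disjunction by $+$. $\Box$

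### A.4 Proof of Theorem 3

**Sum-free terms.** Let $E$ be a sum-free NNF term. Replacing all its subterms ${\sim}l$ and ${\sim}{\sim}l$ by $1$ gives a term with a single cause, which we call $G(E)$. Let $Y(E)$ be the set of labels that occur under exactly one negation, and $X(E)$ the set of those that occur under zero or two. Then

$$\sigma_S(E)=\begin{cases}\downarrow G(E)&\text{if } X(E)\subseteq S \text{ and } Y(E)\cap S=\emptyset,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

By Lemma 2, the value of $E$ is determined by $G(E)$, $X(E)$ and $Y(E)$. A causal graph consists of a partition of a subset of $Lb$ together with a partial order on its classes. There are at most $(n+1)^n$ such partitions, and there are $2^{n^2/4+O(n)}$ partial orders on $n$ points (Kleitman and Rothschild 1975). This proves the upper bound.

**The program.** Let $k=2h$, and let $i\in[k]$, $j\in[b]$ and $\ell\in[q]$. The program has facts $z,c_1,\dots,c_k$, labelled by their own names, and the rules

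$$\begin{aligned}
d_i:&\ \ \mathit{off}_i\leftarrow \mathit{not}\ c_i
&\qquad w:&\ \ \mathit{main}\leftarrow Q_1,\dots,Q_q,\ \mathit{cnt}_{k,h+1},\ \mathit{not}\ z\\
x_{j,i}:&\ \ B_j\leftarrow \mathit{not}\ \mathit{off}_i
& a_1:&\ \ A\leftarrow \mathit{main}\\
y_\ell:&\ \ Q_\ell\leftarrow B_1,\dots,B_b
& a_0:&\ \ A\leftarrow \mathit{not}\ \mathit{main}.
\end{aligned}$$

It also has the following $O(k^2)$ *counter rules*, each with its own label: the fact $\mathit{cnt}_{0,0}$, and

$$\begin{aligned}
\mathit{cnt}_{i,s}&\leftarrow \mathit{cnt}_{i-1,s} &&(0\le s\le h+1),\\
\mathit{cnt}_{i,s}&\leftarrow \mathit{cnt}_{i-1,s-1},\ \mathit{not}\ \mathit{off}_i &&(1\le s\le h+1).
\end{aligned}$$

The program is acyclic. Take $h=\lceil n^{1/3}\rceil$ and $b=\lfloor n/(2k)\rfloor$, and choose $q$ so that there are exactly $n$ rules. Both $bk$ and $q$ are then $n/2-O(n^{2/3})$.

For $S\subseteq Lb$, let $O(S)$ be the set of indices $i$ such that $\mathit{off}_i$ is false in $P_S$. Thus $i\in O(S)$ iff $c_i\in S$ or $d_i\notin S$. Let $L$ consist of the counter rules, all $x_{j,i}$, all $y_\ell$, and $w$. If $L\subseteq S$, then

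$$\mathit{main}\text{ holds in }P_S\iff z\notin S\text{ and }|O(S)|>h. \tag{6}$$

**Parts 1 and 2.** In the whole program $z$ holds, so $\mathit{main}$ is false and the only cause of $A$ is $a_0$.

Both $\{a_0,z\}$ and $\{a_0,a_1\}$ are positive justifications. On the other hand, (6) shows that $A$ is false in $P_S$ both for $S=Lb\setminus\{a_0\}$ and for $S=Lb\setminus\{z,a_1\}$. So every positive justification contains $a_0$ and at least one of $z$ and $a_1$.

**Part 3.** Let $K=(K_{j,\ell})$ be any family of $h$-element subsets of $[k]$. Let $G_K$ be the causal graph with vertex set $L\cup\{a_0,a_1\}$ generated by the following edges:

* $(x_{j,i},y_\ell)$ for $i\in K_{j,\ell}$;
* all pairs of counter rules;
* an edge to $w$ from every $y_\ell$ and from every counter rule;
* $(w,a_1)$.

Transitivity adds no further edge from an $x_{j,i}$ to a $y_\ell$. Let $E_K$ be the product of $l\cdot l'$ over all $(l,l')\in G_K$.

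We first show that $E_K$ is a justification of $A$. By Lemma 2(i) and (5), it suffices to prove $G_K\in\sigma_S(\mathbb W_P(A))$ for every $S\supseteq V(G_K)$. By Lemma 2(ii), we may apply Lemma 1 to the reduct of $P_S$.

If $\mathit{main}$ is false in $P_S$, then $a_0$ is a fact of the reduct and is supported. Otherwise $|O(S)|>h$, so $O(S)$ meets every $K_{j,\ell}$. Each $x_{j,i}$ with $i\in O(S)$ is a fact of the reduct, so every $y_\ell$ is supported. The atom $\mathit{cnt}_{k,h+1}$ is derivable in the reduct, and $G_K$ contains all pairs of counter rules, so some rule for this atom is supported. Hence $w$ and $a_1$ are supported.

Since there are finitely many sum-free values, we may choose a maximal justification $E\ge E_K$. Applying $\sigma_{Lb}$ and (5) gives $Y(E)=\emptyset$ and $G(E)\subseteq G_K$. In particular, $E$ is enabled.

We claim that $G(E)$ contains $(x_{j,i},y_\ell)$ whenever $i\in K_{j,\ell}$. Fix such $j,\ell,i$, and put

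$$F=([k]\setminus K_{j,\ell})\cup\{i\},\qquad S=Lb\setminus\big(\{z\}\cup\{c_{i'}:i'\notin F\}\big).$$

Then $V(G_K)\subseteq S$, so $\sigma_S(E)\ge\sigma_S(E_K)\neq0$. By (5), $G(E)\in\sigma_S(E)\le\sigma_S(\mathbb W_P(A))$.

Moreover, $O(S)=F$ has $h+1$ elements, so $\mathit{main}$ holds in $P_S$ by (6), and $a_0$ is absent from the reduct. By Lemma 1, the rule $a_1$ is supported in $G(E)$, and hence so are $w$ and $y_\ell$. The reduct contains $x_{j,i'}$ only for $i'\in F$. Therefore $(x_{j,i'},y_\ell)\in G(E)$ for some $i'\in F$. Since $G(E)\subseteq G_K$, we get $i'\in F\cap K_{j,\ell}=\{i\}$. This proves the claim.

The edges of $G(E)$ from the $x_{j,i}$ to the $y_\ell$ are thus exactly those of $G_K$. So $\sigma_{Lb}(E)$ determines $K$, and different families give inequivalent maximal enabled justifications. Their number is at least

$$\binom{k}{h}^{bq}\ \ge\ 2^{bq(k-\log(k+1))}\ =\ 2^{n^2/4-O(n^{5/3}\log n)}. \qquad\Box$$

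### A.5 Proof of Proposition 1

Take $C$ from Lemma A.4 with $\nu=\Theta(n/\log^3n)$, choosing the constant so that the following program has at most $n$ rules. It has a labelled fact for each input of $C$, and one more labelled fact $z$. All other rules are unlabelled:

* $v\leftarrow u,u'$ for an AND gate $v$ with arguments $u,u'$;
* $v\leftarrow u$ and $v\leftarrow u'$ for an OR gate $v$ with arguments $u,u'$;
* $\mathit{main}\leftarrow m,\ \mathit{not}\ z$, where $m$ is the output;
* $A\leftarrow \mathit{main}$ and $A\leftarrow \mathit{not}\ \mathit{main}$.

The provenance of $A$ is a tautology, and its CG value is $1$ because $\mathit{main}$ is false. By (2), $\mathbb W_P(A)=\mu+{\sim}\mu$, where $\mu=\mathbb W_P(m)*{\sim}z$.

Consider the chain $0<\frac12<1$. Interpret $+$ as maximum and both $*$ and $\cdot$ as minimum, and put ${\sim}0=1$ and ${\sim}\frac12={\sim}1=0$. This algebra satisfies all the axioms of CF, including the unrestricted one.

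Given $\alpha$, send $z$ to $0$, and send the label of input $u$ to $1$ if $\alpha_u=1$ and to $\frac12$ otherwise. Then $\mu$ is never $0$, so $\mathbb W_P(A)$ evaluates to $1$ iff $C(\alpha)=1$. By structural induction, whether a term evaluates to $0$ does not depend on $\alpha$. Hence every negated subterm has a constant value.

Let $t$ be a term of size $s$ for $\mathbb W_P(A)$. Replace its outermost negated subterms and the remaining occurrences of $z$ by their constant values, and replace $\cdot$ by $*$. Reading "evaluates to $1$" as truth, we obtain a monotone formula for $C$ of size at most $s$. Lemma A.2 with $M=0$ gives $\mathrm{KW}(C)=O(\log(s+1))$. Since $\mathrm{KW}(C)=\Omega(n/\log^4n)$, we conclude that $s\ge2^{\Omega(n/\log^4n)}$. $\Box$
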